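# The exact price of limiting manipulation in inter-area reserve exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least core selecting payments for reserve exchange are as stable as the bids permit, but they can let an area earn more than its VCG utility. We determine how much stability it costs to limit this premium, for unrestricted bids, efficient allocation, and individually rational payments without a deficit. In the worst case over networks, holding the premium to a fraction $\beta>0$ of the other areas' surplus multiplies the least core relaxation by exactly $\max_{k\in\mathbb N}k(1-(k-1)\beta)$. Least core selection itself has worst-case premium one half. We also find the exact worst-case factor for groups. On every connected network without regulatory coupling of links, removing the premium costs exactly the number of areas minus the number of bridges.

## 1. Introduction

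Exchanging reserves between areas requires withdrawing transmission capacity from the day-ahead market. The share withdrawn on a link is a public choice of the two areas at its ends. A market for these choices should discourage areas both from leaving and from misreporting.

Karaca, Delikaraoglou and Kamgarpour [1] designed such a market. Its core can be empty, so they select payments from the least core [2], in which all coalitional constraints are relaxed by the smallest feasible amount $\epsilon^*$. They prove that neither a group nor a single area can earn more than its Vickrey–Clarke–Groves (VCG) utility plus $\bar\epsilon$, where $\bar\epsilon$ bounds $\epsilon^*$ over all bid profiles [1, Theorems 1(i) and 2]. They estimate $\bar\epsilon$ by sampling. This leaves open whether an area can really collect the extra term, and what a smaller term would cost.

The question does not arise in core selecting auctions, where no bidder can exceed its VCG utility [3, 4]. Later refinements [5] and lower bounds [6] also work with a nonempty core. For exchanges, budget balanced reductions of VCG utilities were studied without coalitional constraints [7], and the least core was studied computationally [8]. For games on networks, the core is nonempty on trees [9], and the subsidy needed to restore it is bounded in [10, 11, 12]. Those bounds do not involve misreports. We borrow from [12] the use of pairwise intersecting connected coalitions, including the row-and-column family on a grid.

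This paper determines the trade-off. Suppose that coalitions may gain $\alpha\epsilon^*$ by leaving, and that a manipulator may exceed its VCG utility by a fraction $\beta$ of the surplus that the others generate alone. For unrestricted bids and individually rational payments without a deficit, we prove three results.

First, on every connected network without regulatory coupling, the best $\alpha$ for $\beta=0$ is the number of areas minus the number of bridges.

Second, for single areas, the worst-case frontier is the polygon through the points
$$(\alpha,\beta)=\Big(\frac{k+1}{2},\frac1{2k}\Big),\qquad k=1,2,\dots$$
We also determine the frontier of each 2-connected network for $\beta\le1/4$. The first corner occurs on a planar network with eight areas. There, under every least core selecting rule, an area that contributes nothing can take almost half of the surplus by submitting losing offers.

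Third, for groups, the worst-case frontier is $\alpha=\max\{2-\beta,(1+\beta)^2/(4\beta)\}$.

The optimal rule for single areas is strongly budget balanced when $\beta\ge1/n$, where $n$ is the number of areas. The other rules may leave money with the organizer.

## 2. Limits of the market-based approach

### 2.1. Market framework

We use the model of [1] with default allocation zero and no regulatory constraints coupling the links. Let $G=(A,E)$ be a connected simple graph with $n\ge3$ areas, and let $E_a$ be the set of links at area $a$. A *bridge* is a link whose removal disconnects $G$. Let $N$ denote $n$ minus the number of bridges.

An allocation is a vector $\chi\in[0,1]^E$. A bid $b_a$ is a continuous function on a compact feasible set in $[0,1]^{E_a}$ that contains $0$, with $b_a(0)=0$. Finite feasible sets are allowed. True valuations $v_a$ have the same form, and equal $-\infty$ outside their feasible sets.

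Given a profile $\mathcal B$ and $S\subseteq A$, let $V(S)$ be the maximum of $\sum_{a\in S}b_a(\chi_{E_a})$ over the allocations that are feasible for $S$ and vanish on every link not inside $S$. Then $V(\emptyset)=V(a)=0$, and for disjoint $S,T$,
$$V(S\cup T)\ge V(S)+V(T),\quad\text{with equality if no link joins $S$ to $T$.}\tag{1}$$
In particular, $V$ is nonnegative and nondecreasing. The marginal contribution of a set $C$ is $M(C)=V(A)-V(A\setminus C)$.

The market selects an allocation $\chi^*$ attaining $V(A)$, with any tie-breaking, and charges payments $p_a$. The true utility of $a$ is $v_a(\chi^*_{E_a})-p_a$, and its revealed utility is $\bar u_a=b_a(\chi^*_{E_a})-p_a$. We specify payment rules through $\bar u$.

For $u\in\mathbb R^A$, write $u(S)=\sum_{a\in S}u_a$, and call $e_u(S)=V(S)-u(S)$ the *excess* of $S$. Let $\epsilon^*$ be the least $\epsilon\ge0$ for which some $u$ with $u(A)=V(A)$ has all excesses at most $\epsilon$. These vectors $u$ form the *least core*. Every least core vector is nonnegative [1, Theorem 1(ii)].

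**Definition 1 (Admissibility).** A rule is admissible if $\bar u\ge0$ and $\bar u(A)\le V(A)$ at every profile. It is strongly budget balanced if $\bar u(A)=V(A)$ at every profile.

**Definition 2 ($\alpha$-Stability).** For $\alpha\ge1$, a rule is $\alpha$-stable if $e_{\bar u}(S)\le\alpha\epsilon^*$ for every profile and every $S\subseteq A$.

The case $S=A$ counts money kept by the organizer as instability. The least core selecting rules of [1] are exactly the strongly budget balanced 1-stable rules.

The VCG utility of a group $C$ is the value of $M(C)$ when $C$ bids truthfully and the other bids are held fixed.

**Definition 3 (Premium).** Let $\beta\in[0,1]$. A rule has group premium $\beta$ if, for all valuations and bids, the total true utility of every nonempty $C\subsetneq A$ is at most its VCG utility plus $\beta V(A\setminus C)$. It has premium $\beta$ if this holds for all single areas.

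These are the two manipulation bounds of [1], with $\bar\epsilon$ replaced by a quantity that scales with the market and that the manipulators cannot influence. Let $\alpha(G,\beta)$ be the infimum of the $\alpha\ge1$ for which an admissible $\alpha$-stable rule on $G$ has premium $\beta$. Define $\alpha^{\rm gr}(G,\beta)$ in the same way for groups.

Two lemmas translate the problem into one about $V$. The first is the usual VCG argument.

**Lemma 1.** *A rule has group premium $\beta$ if and only if, at every profile,*
$$\bar u(C)\le M(C)+\beta V(A\setminus C)\tag{2}$$
*for all nonempty $C\subsetneq A$. It has premium $\beta$ if and only if (2) holds for all single areas.*

*Proof.* For necessity, let the bids of $C$ be its true valuations. Conversely, (2) bounds the true utility of $C$ by
$$\sum_{a\in C}v_a(\chi^*_{E_a})+\sum_{a\notin C}b_a(\chi^*_{E_a})-(1-\beta)V(A\setminus C).$$
The two sums together are at most the value of $V(A)$ when $C$ is truthful. ∎

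A *project* is a connected set $P$ of at least two areas, with a value $w_P>0$.

**Lemma 2.** *For every finite family of projects, there is a profile in which $V(S)$ is the largest total value of pairwise disjoint projects contained in $S$.*

*Proof.* Give the projects distinct levels $\ell_P\in(0,1]$. Let $\chi^P$ equal $\ell_P$ on the links inside $P$ and zero elsewhere. Area $a$ declares feasible only $0$ and the points $\chi^P_{E_a}$ with $P\ni a$. It bids $w_P/|P|$ at $\chi^P_{E_a}$.

If one member of $P$ is at its point for $P$, its neighbors in $P$ see the level $\ell_P$ and must be at theirs. By connectivity, so is all of $P$. Feasible allocations therefore correspond to families of disjoint projects. ∎

### 2.2. Removing the premium

We begin with the cost of recovering the bounds of [3, 4] exactly.

**Theorem 1.** *On every network, $\alpha(G,0)=\alpha^{\rm gr}(G,0)=N$.*

*Proof.* Clearly $\alpha(G,0)\le\alpha^{\rm gr}(G,0)$. Appendix A shows $\alpha(G,0)\ge N$. For the upper bound, let $\bar u$ solve
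$$\max\{u(A)\mid u\ge0,\ u(C)\le M(C)\ \ \forall C\subseteq A\},\tag{3}$$
the analogue of the minimum revenue core program of [3]. This rule is admissible and has group premium $0$. Every excess satisfies
$$e_{\bar u}(S)=V(S)-\bar u(A)+\bar u(A\setminus S)\le V(A)-\bar u(A).$$
It thus suffices to prove $\bar u(A)\ge V(A)-N\epsilon^*$.

The dual of (3) is a fractional covering problem, and it has a rational optimal vertex. Hence there are an integer $D\ge1$ and a list of sets $C_i$, covering each area at least $D$ times, with
$$\sum_iM(C_i)\le D\,\bar u(A).\tag{4}$$
Since $M$ is nondecreasing, we may delete areas from sets until each area is covered exactly $D$ times.

Consider a bridge $(a,a')$ with sides $X\ni a$ and $Y\ni a'$. The sets containing $a$ but not $a'$ are as numerous as those containing $a'$ but not $a$. Pair them, and replace each such pair $C\ni a$, $C'\ni a'$ by
$$(C\cap X)\cup(C'\cap Y)\qquad\text{and}\qquad(C'\cap X)\cup(C\cap Y).$$
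The first new set contains both ends of the bridge, and the second contains neither. Coverage is unchanged.

By the equality case of (1), the complements of the old pair have total value
$$V(X\setminus C)+V(Y\setminus C)+V(X\setminus C')+V(Y\setminus C').$$
By the inequality in (1), the complements of the new pair have at least this value. So (4) is preserved. Any other bridge lies within $X$ or within $Y$. If no set separated its ends before the exchange, none does afterwards.

Call the components of the subgraph formed by all areas and all bridges *clusters*. There are $N$ of them. After every bridge has been treated, each $C_i$ is a union of clusters, so at most $DN$ sets are nonempty. A least core vector $u$ satisfies $M(C)\ge u(C)-\epsilon^*$. Summing over the nonempty sets in (4) gives $D\,\bar u(A)\ge DV(A)-DN\epsilon^*$. ∎

On a tree, the final sets are all $\emptyset$ or $A$. Then (4) gives $\bar u(A)=V(A)$, which recovers the nonemptiness of the core [9]. On a network without bridges, removing the premium costs the full factor $n$.

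### 2.3. The optimal trade-off for unilateral deviations

A positive premium makes the cost bounded independently of the network. Define
$$h_k(\beta)=k\big(1-(k-1)\beta\big),\qquad f_N(\beta)=\max_{1\le k\le N}h_k(\beta),$$
where $k$ is an integer. For $\beta>0$, let $f_\infty(\beta)$ be the maximum over all $k\ge1$. Since
$$h_{k+1}(\beta)-h_k(\beta)=1-2k\beta,\tag{5}$$
the function $f_\infty$ is piecewise linear, with corners $f_\infty(1/(2k))=(k+1)/2$.

**Theorem 2.**

*(i) On every network and for every $\beta\in[0,1]$, there is an admissible $f_N(\beta)$-stable rule with premium $\beta$. If $\beta\ge1/n$, it can be chosen strongly budget balanced.*

*(ii) If $G$ is 2-connected, then $\alpha(G,\beta)=f_n(\beta)$ for all $\beta\le1/4$, and no strongly budget balanced rule has a premium below $1/n$.*

*(iii) For every $\beta\in(0,1]$, $\sup_G\alpha(G,\beta)=f_\infty(\beta)$. The supremum over planar networks is the same.*

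The lower bounds use two constructions. The second needs the following structure. An *$(r,s)$-crossing* consists of an area $a$, a nonempty set $Z\not\ni a$, and connected sets $R_1,\dots,R_r,T_1,\dots,T_s$ such that:

- each $R_i$ contains $a$ and avoids $Z$;
- each $T_j$ contains $Z$ and avoids $a$;
- each $R_i$ meets each $T_j$;
- no area outside $Z\cup\{a\}$ lies in two of the $R_i$ or in two of the $T_j$.

Let $H_{r,s}$ be the $r\times s$ grid with two extra areas: $a$, linked to the first area of each row, and $d$, linked to the last area of each column. This network is planar. Its rows with $a$ and its columns with $d$ form an $(r,s)$-crossing.

**Lemma 3.** *Let an admissible rule on $G$ be $\alpha$-stable and have premium $\beta$.*

*(i) If $G$ has a 2-connected subgraph with at least $k\ge3$ areas, then $\alpha\ge h_k(\beta)$.*

*(ii) If $G$ has an $(r,s)$-crossing with $1/r+1/s<1$, then*
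$$\beta\ge1-\frac\alpha2-\frac{\alpha-1}{r-1-r/s}.$$

*Proof.* (i) Let $A_0$ be the set of areas of the subgraph, and choose a connected $K\subset A_0$ of size $k-1$. Take as projects $K$ and the sets $A_0\setminus a$ for $a\in K$, each of value 1. They are connected and pairwise intersecting. Hence $V(A)=1$, and $V(A\setminus a)=1$ for every area $a$.

Give $1/k$ to each member of $K$ and to one area of $A_0\setminus K$. Every project receives $1-1/k$, so $\epsilon^*\le1/k$. Stability yields
$$\bar u(K)\ge1-\alpha/k.\tag{6}$$
Lemma 1 gives $\bar u(K)\le(k-1)\beta$, and the claim follows.

(ii) Take the $R_i$ as projects of value $t\in(0,1)$, and the $T_j$ as projects of value 1. All projects pairwise intersect, so $V(A)=V(A\setminus a)=1$. Giving $1/2$ to $a$ and $1/2$ to a member of $Z$ shows that $\epsilon^*\le1/2$.

Let $g$ be the total revealed utility outside $Z\cup\{a\}$. Average the stability constraints over the $R_i$, and separately over the $T_j$. Together with admissibility, this gives
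$$\bar u_a+\frac gr\ge t-\frac\alpha2,\qquad \bar u(Z)+\frac gs\ge1-\frac\alpha2,\qquad \bar u_a+\bar u(Z)+g\le1.$$
Therefore $g(1-1/r-1/s)\le\alpha-t$, and
$$\bar u_a\ge t-\frac\alpha2-\frac{\alpha-t}{r-1-r/s}.\tag{7}$$
Lemma 1 gives $\bar u_a\le\beta$. Now let $t\to1$. ∎

*Proof of Theorem 2.* (i) First suppose $\beta\ge1/(2N)$. Take any least core vector $u$ and cap it at the bound in (2):
$$\bar u_a=\min\{u_a,\kappa_a\},\qquad\kappa_a=M(a)+\beta V(A\setminus a).\tag{8}$$
This rule is admissible and has premium $\beta$. Put $o_a=e_u(A\setminus a)=u_a-M(a)$. Then $o_a\le\epsilon^*$, $o_a\le u_a$, and $u_a-\kappa_a=o_a-\beta V(A\setminus a)$.

Fix a coalition $S$. Let $L=\{a\in S\mid u_a>\kappa_a\}$ and $k=|L|+1$, and set
$$W=e_u(S)+\sum_{a\in L}o_a\le k\epsilon^*.$$
Monotonicity of $V$ gives $e_u(S)\le u(A\setminus S)$. Since $u\ge0$, every $a\in L$ satisfies
$$V(A\setminus a)=o_a+u(A\setminus a)\ge o_a+u(L\setminus a)+u(A\setminus S)\ge W.$$
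The new excess is $e_{\bar u}(S)=W-\beta\sum_{a\in L}V(A\setminus a)$. If it is positive, then $W>0$ and
$$0<e_{\bar u}(S)\le W\big(1-(k-1)\beta\big)\le h_k(\beta)\,\epsilon^*.$$
So the rule is $f_\infty(\beta)$-stable. By (5), $f_\infty(\beta)=f_N(\beta)$ in this range of $\beta$.

For $\beta<1/(2N)$, average two rules. Give weight $2N\beta$ to rule (8) with parameter $1/(2N)$, and the remaining weight to rule (3). The right side of (2) is affine in $\beta$, so the average has premium $\beta$. Its stability factor is at most
$$2N\beta\,\frac{N+1}2+(1-2N\beta)N=h_N(\beta).$$

Finally, $\kappa_a\ge\beta V(A)$. If $\beta\ge1/n$, we can therefore raise utilities within their caps until they sum to $V(A)$. No excess increases.

(ii) Here $N=n$. For $\beta\le1/4$, (5) shows that $f_n(\beta)$ is attained at some $k\ge3$, so Lemma 3(i) matches part (i). In the profile of that lemma, (2) limits every area to $\beta$, while $V(A)=1$. Strong budget balance thus requires $n\beta\ge1$.

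(iii) Part (i) gives the upper bound. Consider $H_{r,r}$ as $r\to\infty$. Lemma 3(i) applies to each fixed $k\ge3$ once $r$ is large. Lemma 3(ii) gives $\liminf_r\alpha(H_{r,r},\beta)\ge2(1-\beta)=h_2(\beta)$. The remaining term is $h_1=1$. ∎

The case $\alpha=1$ covers all rules considered in [1], including the min-max least core rule.

**Corollary 1.** *Every least core selecting rule has premium $1/2$, and has premium $0$ if $G$ is a tree. No such rule has a premium below $1/3$ if $G$ contains a cycle, or below $1/2$ if $G$ has $H_{2,3}$ as a minor.*

*Proof.* Let $u$ be in the least core, and define $o_a$ as above. If $\epsilon^*=0$, as always happens on a tree, then $o_a\le0$.

If $\epsilon^*>0$, each area $a$ belongs to a coalition $S$ of excess $\epsilon^*$. Otherwise, a small transfer from $a$ to all other areas would lower the largest excess. Thus
$$o_a\le\epsilon^*\le u(A\setminus S)\le u(A\setminus a)=V(A\setminus a)-o_a,$$
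which is (2) with $\beta=1/2$.

If $G$ has a cycle, apply Lemma 3(i) with $k=3$ and $\alpha=1$.

Suppose $G$ has an $H_{2,3}$ minor. Replace the areas in the crossing of $H_{2,3}$ by their branch sets, with one exception. From the branch set of $a$, the set $R_1$ keeps only a single area adjacent to the first row. This area, with the branch set of $d$ as $Z$, gives a $(2,3)$-crossing. Lemma 3(ii) yields $\beta\ge1/2$. ∎

Every graph of sufficiently large treewidth contains a given planar graph as a minor [13]. Hence one half is the exact premium on all networks above a fixed treewidth.

The lower bounds also describe actual gains from lying, even when the true market has a nonempty core. Appendix B proves the following statement.

**Proposition 1.** *Let $\alpha\ge1$ and $x<\max_{k\ge2}\frac{k-\alpha}{k(k-1)}$. There is a planar network on which every admissible $\alpha$-stable rule has the following defect. For some true profile with $V(A)=1$ and a nonempty core, an area with zero VCG utility raises its utility from $0$ to more than $x$ by adding offers that are not selected.*

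### 2.4. The optimal trade-off for group manipulations

For groups, the polygon is replaced by a curve with two regimes that meet at $\beta=1/5$.

**Theorem 3.** *For every $\beta\in(0,1]$,*
$$\sup_G\alpha^{\rm gr}(G,\beta)=\max\Big\{\frac{(1+\beta)^2}{4\beta},\ 2-\beta\Big\}.$$
*The supremum over planar networks is the same.*

*Proof.* Extend $h_x(\beta)$ to real $x$. Its maximum is $(1+\beta)^2/(4\beta)$, attained at $x_0=(1+\beta)/(2\beta)$. For $\beta\le1/5$ this maximum is at least $2-\beta$, and for $\beta\in[1/5,1]$ it is at most $2-\beta$.

*Upper bound.* Let $u$ be a least core vector. If $\epsilon^*=0$, use $\bar u=u$. Otherwise put $x=V(A)/\epsilon^*\ge1$ and
$$\bar u=(1-\tau)u,\qquad\tau=\max\{1-\beta x,\ (1-\beta)/x\}\in[0,1].$$
This rule is admissible. Fix $C$ and let $y=u(C)\in[0,V(A)]$. Since $V(A\setminus C)\le\min\{V(A),V(A)-y+\epsilon^*\}$, condition (2) follows from
$$(1-\tau)y\le V(A)-(1-\beta)\min\{V(A),\,V(A)-y+\epsilon^*\}.$$
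Both sides are affine on $[0,\epsilon^*]$ and on $[\epsilon^*,V(A)]$, so three checks suffice. The case $y=0$ is clear. At $y=\epsilon^*$ we need $\tau\ge1-\beta x$, and at $y=V(A)$ we need $\tau\ge(1-\beta)/x$. Both hold.

Every excess satisfies
$$e_{\bar u}(S)=(1-\tau)e_u(S)+\tau V(S)\le\big(1+\tau(x-1)\big)\epsilon^*.$$
The factor equals $h_x(\beta)$ if $\tau=1-\beta x$, and is at most $2-\beta$ otherwise.

*Lower bound for $\beta\le1/5$.* On a ring of $n$ areas, fix $1\le s<n/2$. Take all arcs of $n-s$ areas as projects of value 1. They pairwise intersect, and equal division gives $\epsilon^*\le s/n$.

By (2), every arc of $s$ areas receives at most $\beta$. Averaging gives $\bar u(A)\le\beta n/s$, so some project receives at most $\beta(n-s)/s$. Stability then requires $\alpha\ge h_{n/s}(\beta)$. Since $x_0\ge3$, we may let $n/s\to x_0$.

*Lower bound for $\beta\ge1/5$.* Join an $r\times r$ grid by one link to a ring $C$ of $r\ge4$ areas. In the grid, each union of a row and a column is a project of value 1. In the ring, each set of $r-1$ areas is a project of value $r-1$. Then $V(A)=r$ and $V(A\setminus C)=1$. Giving 1 to each area of the ring shows that $\epsilon^*\le1$.

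By (2), $\bar u(C)=r-z$ for some $z\ge1-\beta$. The grid receives at most $z$. Choose one project uniformly from each part. A given grid area is chosen with probability at most $2/r$. The expected excess of the union is therefore at least
$$r-\Big(1-\frac1r\Big)(r-z)-\frac{2z}r=1+z\Big(1-\frac3r\Big).$$
Hence $\alpha\ge1+(1-\beta)(1-3/r)$, which tends to $2-\beta$. ∎

Since $h_x(\beta)=h_{x_0}(\beta)-\beta(x-x_0)^2$, the factors in Theorems 2(iii) and 3 differ by at most $\beta/4$ when $\beta\le1/5$. In the worst case, protection against all groups then costs little more stability than protection against single areas.

## 3. An illustrative case study

We exhibit the manipulation on $H_{2,3}$, with true valuations that are linear on polytopes.

```
    c11 ---- c12 ---- c13
   / |        |        |
  a  |        |        |
   \ |        |        |
    c21 ---- c22 ---- c23
       \      |      /
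        ----- d -----
```
*Figure 1: Eight-area network.*

Row $i$ consists of the three links from $a$ to $c_{i3}$. Column $j$ consists of the two links from $c_{1j}$ to $d$. Each transit area $c_{ij}$ has valuation zero. It requires a common share $x$ on its row links and a common share $y$ on its column links, with $x+y\le1$. Area $d$ values the sum of its three shares, which may not exceed 1. Area $a$ values every allocation at zero.

Under truthful bids, $V(S)=1$ if $S$ contains all areas of a column, including $d$, and $V(S)=0$ otherwise. The unique core vector gives everything to $d$.

Now let $a$ declare only $(0,0)$, $(1,0)$ and $(0,1)$ feasible, and bid $t\in(0,1)$ for each of the last two. These offers lose, and the allocation remains efficient. The vector giving $t/2$ to $a$ and the rest to $d$ has largest excess $t/2$.

Conversely, let $u$ be a least core vector, and let $g\ge0$ be the total of the transit areas. Averaging over rows and over columns gives
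$$u_a+g/2\ge t-\epsilon^*,\qquad u_d+g/3\ge1-\epsilon^*.$$
Their sum yields $\epsilon^*\ge t/2+g/12$. Thus $g=0$ and $u_a=\epsilon^*=t/2$. Every least core selecting rule pays $a$ the whole relaxation term, although that term is zero at the true profile.

Table 1 compares the rules at $t=0.98$. The capped rule is (8), with the released money divided equally among the transit areas.

*Table 1: True utilities after the misreport, and largest revealed excess.*

| Rule | $a$ | $d$ | Transit areas | Organizer | Largest excess |
|---|---|---|---|---|---|
| VCG | 0 | 0.020 | 0 | 0.980 | 0.980 |
| Least core | 0.490 | 0.510 | 0 | 0 | 0.490 |
| Capped, $\beta=1/4$ | 0.250 | 0.265 | 0.485 | 0 | 0.573 |

The extra term in [1] therefore cannot be removed by a better choice within the least core. Reducing its worst case requires relaxing stability, by the factors in Theorems 1–3. We have not determined the whole frontier of every individual network. For single areas, gaps remain when $1/4<\beta<1/2$, and for $0<\beta\le1/4$ on some networks that are not 2-connected. Restricted bidding languages may also permit better trade-offs.

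## Appendix A. The lower bound in Theorem 1

If $G$ is a tree, then $N=1$ and there is nothing to prove. Otherwise, contract each cluster. The resulting graph $\bar G$ has $N\ge3$ vertices. It is connected and has no bridges. It is also simple, since no cycle of $G$ uses a contracted link.

For each cluster $Q$, take every component $P$ of $G-Q$ as a project. Such a component is a union of $\nu(P)$ clusters, and $\nu(P)\ge2$ because $\bar G$ has minimum degree at least two. Give it the value $\nu(P)/(N-1)$. In $\bar G$, the project $P$ has exactly one outside neighbor, which we denote by $Q(P)$.

We claim that no family of disjoint projects covers $A$. Suppose one does. Take a member $P$, and let $P'$ be the member containing $Q(P)$. In $\bar G$, every edge leaving $P$ ends at $Q(P)$. It therefore also leaves $P'$, so its other end is $Q(P')$. As $\bar G$ is simple, exactly one edge leaves $P$. That edge is a bridge, a contradiction.

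Disjoint projects thus cover at most $N-1$ clusters, and the components of $G-Q$ cover exactly $N-1$. Hence $V(A)=V(A\setminus a)=1$ for every area $a$.

Give $1/N$ to one area in each cluster. A coalition whose best family of projects covers $\nu\le N-1$ clusters has excess at most
$$\frac{\nu}{N-1}-\frac\nu N\le\frac1N.$$
So $\epsilon^*\le1/N$. By Lemma 1, an admissible rule with premium $0$ has $\bar u=0$ at this profile. The excess of $A$ is then 1, which forces $\alpha\ge N$. ∎

## Appendix B. Proof of Proposition 1

Let $k$ attain the maximum. If $k\ge3$, use the profile of Lemma 3(i) on a ring of $k$ areas. By (6), some $a\in K$ has $\bar u_a\ge(k-\alpha)/(k(k-1))>x$. If $k=2$, use the profile of Lemma 3(ii) on $H_{r,r}$. By (7), $\bar u_a>x$ when $r$ is large and $t$ is close to 1. Neither (6) nor (7) uses a bound on the premium.

Let the other areas' bids be their true valuations. Let $v_a$ be the restriction of $b_a$ to $\{0,\chi^*_{E_a}\}$. Then $b_a$ differs from $v_a$ only by offers that are not selected, and it gives $a$ true utility $\bar u_a>x$.

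Consider the truthful profile. For $k\ge3$, the available projects are $A\setminus a$ and the project selected by $\chi^*$. For $k=2$, they are the $T_j$. In both cases they all have value 1, they share an area, and one of them avoids $a$.

Giving everything to a shared area yields a core vector, so $\epsilon^*=0$. Also $V(A)=V(A\setminus a)=1$, so $a$ has zero VCG utility. Stability now requires $\bar u(A\setminus a)\ge1$, and admissibility leaves $a$ with utility $0$. ∎
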